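# Optimal Inference on Every Graph with Noisy Categorical Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the recovery of a hidden $k$-ary labeling of a graph from noisy observations of its nodes and edges. Marginal inference minimizes the expected Hamming error, but it is intractable in the worst case. We show that it is tractable on average for every graph and every level of edge noise, provided that the labels are uniformly random and the node noise is below a constant that depends only on $k$. An annealed block Gibbs sampler draws from the posterior within expected total variation distance $\varepsilon$, in time polynomial in $1/\varepsilon$ and the number of nodes. The resulting estimator mislabels, in expectation, at most $\varepsilon$ more nodes than the best possible one. No assumption is made on treewidth, degrees, girth or expansion. For binary labels the guarantee holds for every ground truth.

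## 1 INTRODUCTION

Many prediction tasks ask for the labels of the nodes of a graph, given unreliable evidence about single nodes and adjacent pairs. Image segmentation and data cleaning are two examples. Inference in these models is NP-hard in the worst case, yet simple heuristics work well. Globerson et al. (2015) proposed to explain this by drawing the observations from a noise model and asking how close an efficient algorithm can come to the optimal Hamming error.

The known answers depend on the graph. Globerson et al. (2015) attain the optimal error up to a constant factor on grids. Foster et al. (2018) use tree decompositions of small width, and Heidari et al. (2019) carry that approach to categorical labels. Bello and Honorio (2019) obtain exact recovery under expansion assumptions.

Asymptotically optimal error is attainable on amenable graphs (El Alaoui and Montanari, 2021) and, for binary labels, on locally tree-like graphs (Mossel and Xu, 2016; Yu and Polyanskiy, 2024). Two results are especially close to ours. Mossel and Xu show that belief propagation is optimal in the sparse two-community block model, for all edge parameters, once the node noise is below an absolute constant. Bandeira et al. (2026) show that Glauber dynamics mixes in polynomial time for binary labels on the complete graph with Gaussian noise, once the node observations are strong enough; the required strength may depend on the edge noise. This paper removes all assumptions on the graph.

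**Problem and Challenges** Each node observation is wrong with probability $q$, and each edge observation is wrong with probability $p$. We want to sample from the posterior on an arbitrary graph, under a condition on $q$ that involves neither the graph nor $p$. There are two obstacles.

First, uncertain nodes need not be isolated. Let $\theta=1-2p$ be small. A node of degree about $\theta^{-2}$ is uncertain with probability about $q$, so it has about $q\theta^{-2}$ uncertain neighbors. The uncertain nodes then percolate, and their total influence $q/\theta$ on a node is large. Only the sum of the *squared* influences is small. A proof must therefore use cancellation among the edge observations, although those same observations decide which nodes are uncertain.

Second, neighborhoods can overlap arbitrarily. One rare event can make many nodes uncertain at once, and the labels of a dense cluster may have to change together.

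**Contributions** Our main result (Theorem 2) is that for $q\le c_0k^{-9}$, with $c_0$ an absolute constant, the posterior can be sampled within error $\varepsilon$ in time $(n/\varepsilon)^{O(k\log k)}$. This holds on every $n$-node graph and for every $p\in[0,1/2]$. The edges may test equality, order, or any other predicate that separates labels. The optimal expected Hamming error is then attained up to an additive $\varepsilon$ (Corollary 1).

The proof conditions on two posterior samples. This fixes the set of uncertain nodes and leaves every edge observation nearly unbiased. We then build a random flow between labelings whose energy obeys a recursion in the squared influences.

The constant $c_0$ is very small, and we do not reach every $q<1/2$. For accurate edges, Theorem 1 gives an explicit and much larger range.

## 2 PRELIMINARIES

Let $G=(V,E)$ be a simple graph with $n$ nodes and $m\ge1$ edges. For $S\subseteq V$, let $N(S)$ be the set of nodes outside $S$ with a neighbor in $S$, and let $N[S]=S\cup N(S)$.

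Each edge $uv$ carries a known predicate $\varphi_{uv}(a,b)=\varphi_{vu}(b,a)\in\{\pm1\}$ on labels $a,b\in[k]$, where $k\ge2$. We assume that the predicates are *separating*: for both orientations of each edge and all $a\ne b$, some label $a'$ has $\varphi_{uv}(a,a')\ne\varphi_{uv}(b,a')$. Let $\kappa\ge1/k$ be the smallest fraction of such labels $a'$. The equality predicate used by Heidari et al. (2019) has $\kappa=2/k$.

**Uniform Noise Model and Hamming Error** The labels $Y_v$ are independent and uniform on $[k]$. Given $Y$, all observations are independent. The node observation $Z_v$ equals $Y_v$ with probability $1-q$, and equals each other label with probability $q/(k-1)$. The edge observation $X_{uv}$ equals $\varphi_{uv}(Y_u,Y_v)$ with probability $1-p$, and has the opposite sign otherwise. We take $0<q<1/2$ and write $\theta=1-2p$. We take $0<p\le1/2$, except in Theorem 2 and Corollary 1, where $p=0$ is allowed.

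Let $\nu$ be the posterior law of $Y$ given $(X,Z)$. Let $\mathrm{OPT}$ be the smallest expected number of mislabeled nodes over all estimators. It is attained by choosing a most likely label under each marginal of $\nu$. The *error* of a sampler is the total variation distance between $\nu$ and the law of its output given $(X,Z)$, averaged over $(X,Z)$.

**Average and Worst-Case Labels** Earlier work on this model takes the worst case over $Y$. For binary labels and equality measurements the two criteria agree (see Corollary 1). For $k\ge3$, the worst case can make the edges useless.

To see this, label every second node of a path with $3$, and label the other $\lceil n/2\rceil$ nodes at random from $\{1,2\}$. The equality measurements then say nothing about the random labels. Each of them is guessed wrongly with probability at least $kq/(2k-2)$, so the expected error is at least $qn/4$ for every $p$. Bounds that vanish with $p$, such as those stated by Heidari et al. (2019), therefore cannot hold for every ground truth when $k\ge3$. This is why we average over the labels.

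## 3 APPROACH OVERVIEW

The sampler updates small sets of nodes. Fix an integer $L\ge1$.

**Definition 1.** A *block* is a single node, or a nonempty subset of $N[T]$ for a connected set $T$ with $|N[T]|\le L$. Let $\mathcal B$ be the set of blocks.

In site percolation with parameter $x$, a connected set $T\ni v$ is the open cluster of $v$ with probability $x^{|T|}(1-x)^{|N(T)|}$. Hence

$$\sum_{T\ni v,\ T\text{ connected}}x^{|T|}(1-x)^{|N(T)|}\le1.\tag{1}$$

Taking $x=1/2$ gives $|\mathcal B|\le2n4^L$, whatever the degrees (compare Fomin and Villanger, 2012). The blocks can be listed by growing $T$ from each node and branching on one frontier node at a time.

Order the edges. Let $G_i$ be the graph formed by the first $i$ of them, and let $\nu_i$ be the posterior given $Z$ and the observations on those edges.

> **Algorithm 1: Annealed Block Gibbs Sampling**
>
> **Input:** $G$, $X$, $Z$, and integers $L$ and $t$.
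>
> 1. Draw $\tilde Y$ from the product measure $\nu_0$.
> 2. For $i=1,\dots,m$, repeat $t$ times: choose a uniformly random block $B$ of $G_i$, and resample $\tilde Y_B$ from $\nu_i(\,\cdot\mid\tilde Y_{V\setminus B})$.
> 3. **Return** $\tilde Y$.

The analysis uses two labelings. Fix a set $Q\subseteq V$ of *pinned* nodes. Given $(X,Z,Y_Q)$, let $Y'$ be an independent copy of $Y$, and set

$$K=\{v:Y_v\ne Y'_v\}.$$

For $\sigma\in\{\pm1\}^K$, let $Y^\sigma$ equal $Y'$ on the nodes with $\sigma_v=-1$ and equal $Y$ elsewhere.

**Lemma 1.**

(a) *$(Y',X,Z)$ has the same law as $(Y,X,Z)$.*

(b) *There are numbers $s_e\in(-1,1)$, determined by $(Y,Y')$ and satisfying $|s_e|\le2\theta$, with the following property. Draw $\sigma$ from*

$$\mu(\sigma)\propto\prod_{uv\in E,\ u,v\in K}(1+X_{uv}s_{uv}\sigma_u\sigma_v).\tag{2}$$

*Then $(Y^\sigma,Y^{-\sigma})$ and $(Y,Y')$ have the same law given $(X,Z,Y_Q)$.*

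(c) *For every edge $e$, we have $\big|\mathbb E[X_e\mid Y,Y',Z,X_{E\setminus\{e\}}]\big|\le3\theta$.*

Exchanging two samples on their disagreement set, as in (b), is a classical device (van den Berg, 1993; Houdayer, 2001). Part (c) says that the edge observations remain a semi-random source in the sense of Santha and Vazirani (1986), even after $K$ is fixed.

Next we measure how hard it is to change one spin of $\mu$ by block moves.

**Definition 2.** Fix $\Lambda\ge1$. Let $\pi$ be a positive probability measure on $\{\pm1\}^D$, where $D\subseteq V$, and let $\rho$ be a signed measure of total mass zero. A *routing* of $\rho$ is a pair $\Phi=(J,g)$ such that

$$\rho(\sigma)=\sum_{\sigma'}J(\sigma,\sigma')+g(\sigma).$$

Here $J$ is antisymmetric, and $J(\sigma,\sigma')=0$ unless the set on which $\sigma$ and $\sigma'$ differ is a block. The *cost* of $\Phi$ is

$$\|\Phi\|_\pi^2=\sum_\sigma\frac{|\Phi(\sigma)|^2}{\pi(\sigma)},\qquad|\Phi(\sigma)|^2=\sum_{\sigma'}J(\sigma,\sigma')^2+\Lambda g(\sigma)^2.$$

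For $j\in D$, let $R(\pi,j)$ be the least cost of a routing of $\pi(\sigma)(\sigma_j-\mathbb E_\pi\sigma_j)$.

Thus $J$ is a flow and $g$ is a heavily penalized remainder. Taking $J=0$ shows that $R(\pi,j)\le\Lambda$.

**Definition 3.** An instance is *$c$-routable* if, for every $L$, $Q$ and $v$, and with $\Lambda=e^{cL}$,

$$\mathbb E\big[\mathbf 1\{v\in K\}\,R(\mu,v)\big]\le2.$$

**Lemma 2.** *Let $0<c\le1$ and $0<\varepsilon\le1/2$. Suppose that the instance on every $G_i$ is $c$-routable. Then Algorithm 1, with suitable $L$ and $t$, has error at most $\varepsilon$ and runs in time $(n/(p\varepsilon))^{O(c^{-1}\log k)}$.*

This reduction combines known ideas: flows (Sinclair, 1992), the martingale decomposition of Lu and Yau (1993), and annealing through weak Poincaré inequalities (Huang et al., 2025). Flows between conditional measures are also used by Chen et al. (2025). It remains to prove routability. All proofs are in Sections 7–9.

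## 4 RECOVERY WITH ACCURATE EDGES

When the edges are accurate, the components of $K$ are small and can be flipped in one move. Define

$$\alpha=2\sqrt{(k-1)q(1-q)}+(k-2)q,\qquad\beta=1-\kappa\big(1-2\sqrt{p(1-p)}\big).$$

**Lemma 3.** *If $\alpha+\beta\le e^{-c}$, then the instance is $c$-routable.*

**Theorem 1.** *Fix $k,\kappa,p,q$ with $\alpha+\beta<1$. On every graph, Algorithm 1 samples from the posterior with error at most $\varepsilon$ in time polynomial in $n/\varepsilon$.*

For binary labels and equality measurements, the condition is $\sqrt{p(1-p)}+\sqrt{q(1-q)}<1/2$. For each fixed $q$ it fails as $p\to1/2$, which reflects the first obstacle in Section 1.

## 5 RECOVERY WITH ARBITRARY EDGE NOISE

In Sections 5.1 and 5.2 we assume $\theta\le1/4$ and set

$$\eta=\frac1{6000k},\qquad\Lambda=e^{\eta L/16}.$$

### 5.1 Exploring the Disagreement Set

**Definition 4.** A set $N\subseteq N(u)$ is *regular for a labeling $y$* if both of the following hold.

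- At most $\eta|N|$ nodes $w\in N$ have $Z_w\ne y_w$.
- For all $a\ne b$, at least $|N|/(2k)$ nodes $w\in N$ have $\varphi_{uw}(a,y_w)\ne\varphi_{uw}(b,y_w)$.

A node with a large regular neighborhood is unlikely to lie in $K$. A large irregular neighborhood is itself unlikely. The next procedure absorbs irregular neighborhoods, so that no such rare event is counted twice. It is used only in the analysis.

> **Algorithm 2: Finding a Cell**
>
> **Input:** a set $P$ of discovered nodes and a node $j\in K\setminus P$.
>
> 1. Set $A=\{j\}$.
> 2. While $A\cap K$ contains an unexamined node, examine the first such node $u$:
>    - Set $N_u=N(u)\setminus(P\cup A)$ and $\gamma_u=\theta^2|N_u|$.
>    - If $N_u$ is regular for both $Y$ and $Y'$, mark $u$ *regular*.
>    - Otherwise, mark $u$ *irregular* and add $N_u$ to $A$.
> 3. **Return** the *cell* $A$.

The examined nodes form the set $S=A\cap K$. An *exit* of the cell is an edge $(u,j')$ with $u\in S$ and $j'\in K\setminus(P\cup A)$. Products marked "reg" and "irr" below range over the regular and irregular examined nodes.

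### 5.2 From Local Routings to a Global Routing

Fix $(Y,Y',Z)$. A *$P$-model* is a measure on $\{\pm1\}^{K\setminus P}$ obtained from (2) by deleting some edges and freezing the spins in $K\cap P$. The deleted edges and the frozen values must not depend on $X$. For $j\in K\setminus P$, define

$$r(j,P)=\max_{P\text{-models }\pi}\mathbb E[R(\pi,j)\mid Y,Y',Z].$$

**Lemma 4.** *Let $A$ be the cell of $(j,P)$. Then*

$$r(j,P)\le120\cdot2^{|S|}\prod_{\rm reg}e^{84\eta\gamma_u}\cdot\Big(e^{\eta|P\cup A|/16}+\theta^2\sum_{\text{exits }(u,j')}r(j',P\cup A)\Big).$$

The proof restores the exits one at a time, in the spirit of Weitz (2006). Each exit is charged $\theta^2$ rather than $\theta$, because the contributions of different exits are nearly orthogonal.

We unroll this recursion along *routes*. A route from $v\in K$ starts at $(j,P)=(v,\emptyset)$. It finds the cell $A$, and then either stops or chooses an exit $(u,j')$ and continues from $(j',P\cup A)$.

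The *transcript* of a route records, in order, the marks, the sets $N_u\cap K$ for irregular $u$, the chosen exits, and the final stop. Together with $G$ and $v$, it determines the set $U$ of examined nodes and all the sets $N_u$. A transcript *occurs* if $v\in K$ and some route for the actual $(Y,Y',Z)$ has that transcript.

**Lemma 5.** *If $q\le\eta/7$, then a fixed transcript occurs with probability at most*

$$(8kq)^{|U|/4}\prod_{\rm irr}e^{-\eta|N_u|/8}\prod_{\rm reg}e^{-\gamma_u/(32k)}.$$

**Lemma 6.** *There is an absolute constant $c_1>0$ such that every instance with $\theta\le1/4$ and $q\le c_1k^{-9}$ is $(\eta/16)$-routable.*

### 5.3 A Guarantee for Every Graph

**Theorem 2 (Main Theorem).** *There is an absolute constant $c_0>0$ with the following property. Let $k\ge2$, $q\le c_0k^{-9}$, $p\in[0,1/2]$ and $0<\varepsilon\le1/2$. On every graph with separating predicates, the posterior can be sampled with error at most $\varepsilon$ in time $(n/\varepsilon)^{O(k\log k)}$. The implied constant is absolute.*

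**Corollary 1.** *Under the same assumptions, an estimator running in time $(n/\varepsilon)^{O(k\log k)}$ has expected Hamming error at most $\mathrm{OPT}+\varepsilon$. For $k=2$ and equality measurements, this bound holds for every fixed ground truth, and the estimator is minimax optimal up to $\varepsilon$.*

## 6 CONCLUSION

Sufficiently accurate node observations remove the gap between optimal and efficient inference, on all graphs and at all levels of edge noise simultaneously.

Two questions remain open. For binary labels, we do not know whether the same holds for every $q<1/2$. For many labels, the hard phases predicted in block models (Decelle et al., 2011) suggest that some condition on $q$ is needed, but we have not proved this, and we do not expect the rate $k^{-9}$ to be tight.

## 7 ANALYSIS OF THE SAMPLER

Write $W_y(x,z)$ for the probability of the observations $(x,z)$ given $Y=y$. Let $h=\operatorname{artanh}\theta$. The factor of an edge $uv$ in $W_y$ is proportional to $\exp(hx_{uv}\varphi_{uv}(y_u,y_v))$.

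### 7.1 Proof of Lemma 1

For $y_Q=y'_Q$, the joint probability of $(y,y',x,z)$ is

$$k^{-n}\,\frac{W_y(x,z)\,W_{y'}(x,z)}{\sum_{y'':\,y''_Q=y_Q}W_{y''}(x,z)}.\tag{3}$$

This is symmetric in $y$ and $y'$, which proves (a).

For (b), evaluate (3) at $(Y^\sigma,Y^{-\sigma})$. The denominator, the node factors, and the factors of edges with at most one end in $K$ do not depend on $\sigma$. For an edge inside $K$, the quantity

$$\varphi_{uv}(Y_u^\sigma,Y_v^\sigma)+\varphi_{uv}(Y_u^{-\sigma},Y_v^{-\sigma})$$

lies in $[-2,2]$ and depends only on $\sigma_u\sigma_v$. It therefore equals a constant plus $d_{uv}\sigma_u\sigma_v$, with $|d_{uv}|\le2$. Put $s_{uv}=\tanh(hd_{uv})$, so that $|s_{uv}|\le\tanh2h\le2\theta$. Drawing $\sigma$ from (2) then resamples the pair from its conditional law given $(X,Z)$ and all the unordered pairs $\{Y_v,Y'_v\}$. This preserves its law.

For (c), flipping $x_e$ multiplies each of the three likelihood terms in (3) by a factor in $[e^{-2h},e^{2h}]$. The conditional odds of $X_e$ thus lie in $[e^{-6h},e^{6h}]$. Its conditional mean has absolute value at most $\tanh3h\le3\theta$. ∎

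### 7.2 Proof of Lemma 2

We first prove a variance inequality for a $c$-routable instance. Fix $(X,Z)$ and a function $f:[k]^V\to[0,1]$. Write $F(\sigma)=f(Y^\sigma)$ and

$$\mathcal D(f)=\sum_{B\in\mathcal B}\mathbb E_\nu\operatorname{Var}_\nu(f\mid Y_{V\setminus B}).$$

**One coordinate.** Condition also on $Y_Q$, and let $\psi(Y_v)=\mathbb E[f(Y)\mid Y_v]$. The labelings $Y$ and $Y'$ are now independent, so Lemma 1(b) gives

$$\operatorname{Var}\psi=\mathbb E\big[f(Y)(\psi(Y_v)-\psi(Y'_v))\big]=\mathbb E\big[(\psi(Y_v)-\psi(Y'_v))\,\mathbf 1\{v\in K\}\,\mathbb E_\mu[F\sigma_v]\big].$$

Since $\mathbb E(\psi(Y_v)-\psi(Y'_v))^2=2\operatorname{Var}\psi$, Cauchy–Schwarz yields

$$\operatorname{Var}\psi\le2\,\mathbb E\big[\mathbf 1\{v\in K\}\,(\mathbb E_\mu[F\sigma_v])^2\big].\tag{4}$$

**Using a routing.** Let $\sigma^B$ be $\sigma$ with the spins in $B$ flipped. Define

$$\mathcal E(F)=\sum_{B\in\mathcal B,\ B\subseteq K}\ \sum_{\{\sigma,\sigma^B\}}\frac{\mu(\sigma)\mu(\sigma^B)}{\mu(\sigma)+\mu(\sigma^B)}\big(F(\sigma)-F(\sigma^B)\big)^2.$$

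By symmetry $\mathbb E_\mu\sigma_v=0$. The remainder $g$ of any routing has total mass zero. So a routing $(J,g)$ of $\mu(\sigma)\sigma_v$ satisfies

$$\mathbb E_\mu[F\sigma_v]=\sum_{\{\sigma,\sigma'\}}J(\sigma,\sigma')\big(F(\sigma)-F(\sigma')\big)+\sum_\sigma g(\sigma)\big(F(\sigma)-\mathbb E_\mu F\big).$$

By Cauchy–Schwarz and $\operatorname{Var}_\mu F\le1/4$,

$$(\mathbb E_\mu[F\sigma_v])^2\le R(\mu,v)\Big(\mathcal E(F)+\frac1{4\Lambda}\Big).\tag{5}$$

The term of $B$ in $\mathcal E(F)$ is the expected variance of $F$ given the unordered pair $\{\sigma,\sigma^B\}$. Let $f_B=\mathbb E_\nu[f\mid Y_{V\setminus B}]$. The value $f_B(Y^\sigma)$ is constant on each such pair, so the term is at most $\mathbb E_\mu(f(Y^\sigma)-f_B(Y^\sigma))^2$. Given only $(X,Z)$, the labeling $Y^\sigma$ has law $\nu$. Hence

$$\mathbb E[\mathcal E(F)\mid X,Z]\le\mathcal D(f).\tag{6}$$

**All coordinates.** Reveal the labels in an order $v_1,\dots,v_n$. This writes $\operatorname{Var}_\nu f$ as the sum over $l$ of the expected left side of (4), with $Q=\{v_1,\dots,v_{l-1}\}$ and $v=v_l$. Let $R_l$ be the corresponding variable $\mathbf 1\{v\in K\}R(\mu,v)$, and let $H=\sqrt\Lambda$.

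Use (5) and (6) when $R_l\le H$, and use $(\mathbb E_\mu[F\sigma_v])^2\le1/4$ otherwise. We obtain

$$\operatorname{Var}_\nu f\le2nH\,\mathcal D(f)+\delta,\qquad\delta=\frac n{2H}+\frac12\sum_l\mathbb P(R_l>H\mid X,Z).\tag{7}$$

The quantity $\delta$ does not depend on $f$. Routability and Markov's inequality give $\mathbb E\delta\le2n/H$.

**Annealing.** One block update is an operator $\mathsf P$ that is an average of orthogonal projections in $L^2(\nu)$. Thus $0\preceq\mathsf P^2\preceq\mathsf P$, and

$$\operatorname{Var}_\nu f-\operatorname{Var}_\nu\mathsf Pf\ge\langle f,(I-\mathsf P)f\rangle_\nu=\mathcal D(f)/|\mathcal B|.$$

The operator preserves the range $[0,1]$, so we may iterate (7) to get

$$\operatorname{Var}_\nu\mathsf P^tf\le\delta+e^{-t/(2nH|\mathcal B|)}.$$

Choose the least $L$ with $H=e^{cL/2}\ge nm^2/(p\varepsilon)^2$, and let $t=\lceil4n^24^LH\ln H\rceil$. The right side then has expectation at most $3n/H$.

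Apply this to $G_i$ with $f=p\,\nu_{i-1}/\nu_i$, which takes values in $[0,1]$. By reversibility, $\nu_{i-1}\mathsf P^t$ has density $\mathsf P^tf/p$ with respect to $\nu_i$. Therefore

$$\mathbb E\,d_{\rm TV}(\nu_{i-1}\mathsf P^t,\nu_i)\le\frac1{2p}\sqrt{\frac{3n}H}\le\frac\varepsilon m.$$

Markov kernels do not increase total variation distance, so the errors of the $m$ stages add up to at most $\varepsilon$. There are $mt$ updates, and each costs $k^L\operatorname{poly}(n)$ arithmetic operations. This gives the stated running time. ∎

## 8 ANALYSIS FOR ACCURATE EDGES

### 8.1 Proof of Lemma 3

Fix a connected set $S\ni v$ disjoint from $Q$. If $S$ is a component of $G[K]$, then $Y$ and $Y'$ differ everywhere on $S$ and agree on $N(S)$.

Let $y''$ be a labeling that differs from $y$ exactly on $S$. Given $(X,Z)$ and $Y=y$, the Markov property of $\nu$ gives

$$\mathbb P\big(Y'_S=y''_S,\ Y'_{N(S)}=y_{N(S)}\big)\le\nu(y''_S\mid y_{V\setminus S})\le\frac{W_{y''}}{W_y+W_{y''}}\le\sqrt{\frac{W_{y''}}{W_y}}.$$

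Averaging over the observations gives $\sum_{x,z}\sqrt{W_yW_{y''}}$. This sum factorizes. Each node of $S$ contributes $\alpha/(k-1)$, each edge whose predicate changes value contributes $2\sqrt{p(1-p)}$, and all other factors equal $1$.

For each $w\in N(S)$, fix one edge from $w$ to $S$. Given $y_S$ and $y''_S$, the labels $y_w$ are independent and uniform. So these edges change value independently, each with probability at least $\kappa$. Summing over the $(k-1)^{|S|}$ choices of $y''_S$ gives

$$\mathbb P(S\text{ is a component of }G[K])\le\alpha^{|S|}\beta^{|N(S)|}.$$

By (1) with $x=\alpha/(\alpha+\beta)$, the probability that $v$ lies in a component $S$ with $|N[S]|>L$ is at most $(\alpha+\beta)^L\le1/\Lambda$. On this event we use $R(\mu,v)\le\Lambda$.

Otherwise, if $v\in K$, its component $S$ is a block and $\mu(\sigma^S)=\mu(\sigma)$. Then $J(\sigma,\sigma^S)=\mu(\sigma)\sigma_v$ and $g=0$ form a routing of cost $1$. The expected cost is at most $2$. ∎

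### 8.2 Proof of Theorem 1

Deleting edges does not decrease $\kappa$. So Lemma 3 applies to every $G_i$ with $c=\min\{1,-\ln(\alpha+\beta)\}$, and Lemma 2 completes the proof. ∎

## 9 ANALYSIS FOR ARBITRARY EDGE NOISE

### 9.1 Proof of Lemma 4

All expectations are conditional on $(Y,Y',Z)$. If $|P\cup A|>L$, the claim follows from $R\le\Lambda$. Assume that $|P\cup A|\le L$.

**The shape of the cell.** If no node is marked irregular, then $A=\{j\}$. Otherwise, the irregular nodes form a connected set $T\ni j$ with $A\subseteq N[T]\subseteq P\cup A$. In both cases, every nonempty subset of $S$ is a block.

An irregular node has no exits, so every exit $(u,j')$ has $u$ regular and $j'\in N_u\cap K$. At each node of $K$, the observation $Z$ differs from $Y$ or from $Y'$. Hence the number of exits is at most $2\eta\sum_{\rm reg}|N_u|$.

**Splitting the target.** Fix a $P$-model $\pi$. Write $\sigma=(\zeta,\tau)$, where $\zeta$ is the restriction to $S$ and $\tau$ is the restriction to $K\setminus(P\cup A)$. Let $e_i=(u_i,j_i)$, for $i=1,\dots,M$, be the exits that are present in $\pi$.

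For fixed $\zeta$, let $\pi_i^\zeta$ be the law of $\tau$ when $S$ is frozen to $\zeta$ and $e_{i+1},\dots,e_M$ are deleted. Each $\pi_i^\zeta$ is a $(P\cup A)$-model. The measure $\pi_0=\pi_0^\zeta$ does not depend on $\zeta$, and $\pi(\zeta,\tau)=\pi(\zeta)\pi_M^\zeta(\tau)$.

Put $\omega(\zeta)=\pi(\zeta)(\zeta_j-\mathbb E_\pi\sigma_j)$. The signed measure to be routed is

$$\omega(\zeta)\,\pi_0(\tau)+\omega(\zeta)\big(\pi_M^\zeta(\tau)-\pi_0(\tau)\big).$$

The first term is routed, with no remainder, by

$$J_0\big((\zeta,\tau),(\zeta',\tau)\big)=\pi_0(\tau)\,\pi(\zeta)\,\pi(\zeta')\,(\zeta_j-\zeta'_j).$$

For the second term, let $\Phi^\zeta$ be a routing of $\pi_M^\zeta-\pi_0$, and place $\omega(\zeta)\Phi^\zeta$ on the slice $\{\sigma_S=\zeta\}$. These routings and $J_0$ use disjoint sets of pairs, so their costs add. Using $|\omega(\zeta)|\le2\pi(\zeta)$, $\pi(\zeta)\le1$ and $\sum_{\zeta'}\pi(\zeta')^2\le1$, we get

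$$R(\pi,j)\le4\sum_{\zeta}\Big(\sum_\tau\frac{\pi_0(\tau)^2}{\pi_M^\zeta(\tau)}+\|\Phi^\zeta\|^2_{\pi_M^\zeta}\Big).\tag{8}$$

**Restoring one exit.** Fix $\zeta$ and drop it from the notation. Define

$$t_i=X_{e_i}s_{e_i}\zeta_{u_i},\qquad\bar\tau_i=\mathbb E_{\pi_{i-1}}\tau_{j_i},\qquad a_i=\frac{t_i}{1+t_i\bar\tau_i}.$$

Then $|t_i|\le2\theta\le1/2$, and

$$\pi_i(\tau)-\pi_{i-1}(\tau)=a_i\,\pi_{i-1}(\tau)(\tau_{j_i}-\bar\tau_i),\qquad w_i(\tau):=\frac{\pi_{i-1}(\tau)}{\pi_i(\tau)}=\frac{1+t_i\bar\tau_i}{1+t_i\tau_{j_i}}.$$

Let $\Psi_i$ be the routing that attains $R(\pi_{i-1},j_i)$; it is unique by strict convexity. Set $\Phi_0=0$ and $\Phi_i=\Phi_{i-1}+a_i\Psi_i$. Then $\Phi_M$ routes $\pi_M-\pi_0$, and we take it as $\Phi^\zeta$.

Let $\mathbb E_i$ denote expectation given all edge observations except $X_{e_i}$. None of $\pi_{i-1}$, $\bar\tau_i$, $\Phi_{i-1}$ and $\Psi_i$ depends on $X_{e_i}$. Lemma 1(c) gives $|\mathbb E_it_i|\le6\theta^2$. For each fixed $\tau$,

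$$w_ia_i=t_i-\frac{t_i^2\tau_{j_i}}{1+t_i\tau_{j_i}},\qquad w_i=1+(\bar\tau_i-\tau_{j_i})\,w_ia_i,\qquad w_ia_i^2\le4t_i^2.$$

It follows that

$$|\mathbb E_i[w_ia_i]|\le14\theta^2,\qquad\mathbb E_iw_i\le1+28\theta^2,\qquad\mathbb E_i[w_ia_i^2]\le16\theta^2.\tag{9}$$

Expanding the square and using $2|\Phi||\Psi|\le|\Phi|^2+|\Psi|^2$, we obtain

$$\mathbb E_i\big[w_i(\tau)\,|\Phi_i(\tau)|^2\big]\le(1+42\theta^2)\,|\Phi_{i-1}(\tau)|^2+30\theta^2\,|\Psi_i(\tau)|^2.$$

Divide by $\pi_{i-1}(\tau)$, sum over $\tau$, and take expectations:

$$\mathbb E\|\Phi_i\|_{\pi_i}^2\le(1+42\theta^2)\,\mathbb E\|\Phi_{i-1}\|_{\pi_{i-1}}^2+30\theta^2\,r(j_i,P\cup A).$$

In the same way, the middle bound in (9) gives $\mathbb E\sum_\tau\pi_0(\tau)^2/\pi_M(\tau)\le(1+28\theta^2)^M$. Substituting both estimates into (8),

$$\mathbb E\,R(\pi,j)\le120\cdot2^{|S|}\,e^{42\theta^2M}\Big(1+\theta^2\sum_{i=1}^Mr(j_i,P\cup A)\Big).$$

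Finally, $\theta^2M\le2\eta\sum_{\rm reg}\gamma_u$. ∎

### 9.2 Proof of Lemma 5

The transcript is fixed, so $U$ and the sets $N_u$ are deterministic. We prove three bounds on its probability.

Two of them use the following consequence of Lemma 1(a) and Cauchy–Schwarz. If $\Gamma(y)\ge0$ is a function of a labeling $y$ and of $(X,Z)$, then

$$\mathbb P\big(\Gamma(Y)\Gamma(Y')\ge1\big)\le\mathbb E\sqrt{\Gamma(Y)\Gamma(Y')}\le\mathbb E\,\Gamma(Y).\tag{10}$$

**Node observations.** Let $\Gamma(y)$ be a product over $u\in U$, with factor $q^{1/2}$ if $Z_u=y_u$ and factor $q^{-1/2}$ otherwise. If $U\subseteq K$, then $\Gamma(Y)\Gamma(Y')\ge1$. By (10), the transcript has probability at most

$$b_1=(2\sqrt q)^{|U|}.$$

**Irregular nodes.** Fix $u$ and $N\subseteq N(u)$. For $a\ne b$, each $w\in N$ independently satisfies $\varphi_{uw}(a,Y_w)\ne\varphi_{uw}(b,Y_w)$ with probability at least $1/k$. By the Chernoff bound, fewer than $|N|/(2k)$ nodes do so with probability at most $e^{-|N|/(8k)}$.

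More than $\eta|N|$ node observations in $N$ are wrong with probability at most $e^{-2\eta|N|}(1+7q)^{|N|}\le e^{-\eta|N|}$. So $N$ fails to be regular for $Y$ with probability at most $k^2e^{-\eta|N|}$.

The sets $N_u$ of the irregular nodes are disjoint, so these failures are independent for $Y$. The same is true for $Y'$. Assign each irregular node to one of $Y,Y'$ for which it fails. The probability of a given assignment is at most the geometric mean of the probabilities of its $Y$-part and its $Y'$-part. Summing over assignments, the transcript has probability at most

$$b_2=\prod_{\rm irr}2k\,e^{-\eta|N_u|/2}.$$

**Regular nodes.** For each regular $u$, define a score

$$\ell_u(a)=\frac\theta2\sum_{w\in N_u}X_{uw}\,\varphi_{uw}(a,Z_w),$$

and let

$$\Gamma(y)=\prod_{\rm reg}\Big(\mathbf 1\{N_u\text{ is regular for }y\}\sum_{b\ne y_u}e^{\ell_u(b)-\ell_u(y_u)}\Big).$$

If the transcript occurs, then $\Gamma(Y)\Gamma(Y')\ge1$: keep only the terms $b=Y'_u$ in $\Gamma(Y)$ and $b=Y_u$ in $\Gamma(Y')$.

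The edges $uw$ with $w\in N_u$ are distinct for different $u$, because $N_u$ excludes all previously examined nodes. So the factors of $\Gamma(Y)$ are independent given $(Y,Z)$.

For $b\ne Y_u$, write $\ell_u(b)-\ell_u(Y_u)=\theta\sum_wX_{uw}\xi_w$, where $\xi_w\in\{0,\pm1\}$. Suppose that $Z_w=Y_w$ and $\xi_w\ne0$. Then $X_{uw}\xi_w$ has mean $-\theta$, and Hoeffding's lemma gives $\mathbb Ee^{\theta X_{uw}\xi_w}\le e^{-\theta^2/2}$. If $Z_w\ne Y_w$, the same lemma gives the bound $e^{3\theta^2/2}$. When $N_u$ is regular for $Y$, we therefore have

$$\mathbb E\big[e^{\ell_u(b)-\ell_u(Y_u)}\mid Y,Z\big]\le\exp\Big(-\frac{\gamma_u}2\Big(\frac1{2k}-\eta\Big)+\frac32\eta\gamma_u\Big)\le e^{-\gamma_u/(8k)}.$$

By (10), the transcript has probability at most

$$b_3=\prod_{\rm reg}k\,e^{-\gamma_u/(8k)}.$$

The probability is thus at most $b_1^{1/2}b_2^{1/4}b_3^{1/4}$, which gives the claim. ∎

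### 9.3 Proof of Lemma 6

The measure $\mu$ is an $\emptyset$-model, so it suffices to bound $\mathbb E[\mathbf 1\{v\in K\}\,r(v,\emptyset)]$. The recursion of Lemma 4 terminates because $P$ grows at each step. Unrolling it bounds $r(v,\emptyset)$ by a sum of weights over routes.

A route with $d$ cells has $d\le|U|$ and discovers $d+\sum_{\rm irr}|N_u|$ nodes. Using $e^{\eta/16}\le2$ and $84\eta\le1/(64k)$, its weight is at most

$$\theta^{2(d-1)}\,480^{|U|}\prod_{\rm irr}e^{\eta|N_u|/16}\prod_{\rm reg}e^{\gamma_u/(64k)}.\tag{11}$$

Different routes have different transcripts. So we must sum, over all transcripts, the product of (11) and the bound of Lemma 5.

To do this, we generate a random transcript without looking at the data. Let $x=\eta/32$.

- Mark each examined node by a fair coin.
- For an irregular node $u$, declare each element of $N_u$ to be in $K$ independently with probability $x$.
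- When a cell is complete, stop with probability $1/2$. Otherwise choose $u$ uniformly from $S$ and $j'$ uniformly from $N_u$, and declare $j'\in K$. Abort if this does not give a possible exit.

Using $1-x\ge e^{-2x}$ and $|S|\le2^{|S|}$, each transcript is generated with probability at least

$$(x/8)^{|U|}\prod_{\rm irr}e^{-\eta|N_u|/16}\prod_{\text{chosen exits }(u,j')}\frac1{|N_u|}.\tag{12}$$

Hence the quantities (12) sum to at most $1$.

Multiply (11) by the bound of Lemma 5 and divide by (12). The exponential factors of the irregular nodes cancel. Each of the $d-1$ chosen exits contributes $\theta^2|N_u|=\gamma_u$, and these exits start at distinct regular nodes. So the ratio is at most

$$\Big(\frac{3840\,(8kq)^{1/4}}x\Big)^{|U|}\prod_{\rm reg}(1+\gamma_u)\,e^{-\gamma_u/(64k)}\le\Big(\frac{3840\cdot64k\,(8kq)^{1/4}}x\Big)^{|U|}.$$

The last base is an absolute constant times $k^{9/4}q^{1/4}$. If $c_1$ is small enough, then $q\le c_1k^{-9}$ makes it at most $1$ and also ensures $q\le\eta/7$. The sum over transcripts is then at most $1$. ∎

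### 9.4 Proof of Theorem 2

Take $c_0\le c_1$ and $c=\eta/16$. If $\theta\le1/4$, every $G_i$ is $c$-routable by Lemma 6.

If $\theta>1/4$, then $2\sqrt{p(1-p)}=\sqrt{1-\theta^2}\le31/32$, so $\beta\le1-1/(32k)$. For small enough $c_0$ we also have $\alpha\le3\sqrt{kq}\le1/(64k)$. Then $\alpha+\beta\le e^{-c}$, and every $G_i$ is $c$-routable by Lemma 3.

Let $p_*=\varepsilon/(3m)$. For $p\ge p_*$, Lemma 2 gives error $\varepsilon/3$ in time $(n/\varepsilon)^{O(k\log k)}$.

For $p<p_*$, run the sampler designed for $p_*$. Its error equals the total variation distance between the laws of $(\tilde Y,X,Z)$ and $(Y,X,Z)$. Changing the true edge noise from $p_*$ to $p$ moves each of these laws by at most $mp_*=\varepsilon/3$. The error is therefore at most $\varepsilon$. ∎

### 9.5 Proof of Corollary 1

Run the sampler independently $s=\lceil16n^2/\varepsilon^2\rceil$ times, with error $\varepsilon/(4n)$. At each node, output a most frequent label, breaking ties uniformly at random.

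Let $\hat\nu_v$ be the empirical distribution at $v$, and let $\nu_v$ be the posterior marginal. Then

$$\mathbb E\|\hat\nu_v-\nu_v\|_\infty\le s^{-1/2}+\frac\varepsilon{4n}\le\frac\varepsilon{2n}.$$

The chosen label has posterior probability within $2\|\hat\nu_v-\nu_v\|_\infty$ of the maximum. Summing over $v$ gives the bound $\mathrm{OPT}+\varepsilon$.

Now let $k=2$ with equality measurements. Identify the labels with $\pm1$, so that $\varphi_{uv}(a,b)=ab$. For $\chi\in\{\pm1\}^V$, multiply each $Z_v$ by $\chi_v$ and each $X_{uv}$ by $\chi_u\chi_v$. This maps the law of the observations under $y$ to their law under $\chi y$. It also multiplies the output of the estimator by $\chi$, in distribution.

The expected error is therefore the same for every ground truth, and it equals the average error. Every estimator has worst-case error at least its average error, which is at least $\mathrm{OPT}$. ∎

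## 10 REFERENCES

Bandeira, A. S., El Alaoui, A., and Rödder, A. Mixing of Glauber dynamics on high overlap Gibbs measures. arXiv:2607.06813, 2026.

Bello, K. and Honorio, J. Exact inference in structured prediction. *NeurIPS*, 2019.

Chen, X., Feng, W., Ju, Z., Miao, T., Yin, Y., and Zhang, X. Faster mixing of the Jerrum–Sinclair chain. *FOCS*, 2025.

Decelle, A., Krzakala, F., Moore, C., and Zdeborová, L. Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications. *Physical Review E*, 2011.

El Alaoui, A. and Montanari, A. On the computational tractability of statistical estimation on amenable graphs. *Probability Theory and Related Fields*, 2021.

Fomin, F. V. and Villanger, Y. Treewidth computation and extremal combinatorics. *Combinatorica*, 2012.

Foster, D. J., Reichman, D., and Sridharan, K. Inference in sparse graphs with pairwise measurements and side information. *AISTATS*, 2018.

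Globerson, A., Roughgarden, T., Sontag, D., and Yildirim, C. How hard is inference for structured prediction? *ICML*, 2015.

Heidari, A., Ilyas, I. F., and Rekatsinas, T. Approximate inference in structured instances with noisy categorical observations. *UAI*, 2019. arXiv:1907.00141.

Houdayer, J. A cluster Monte Carlo algorithm for 2-dimensional spin glasses. *European Physical Journal B*, 2001.

Huang, B., Mohanty, S., Rajaraman, A., and Wu, D. X. Weak Poincaré inequalities, simulated annealing, and sampling from spherical spin glasses. *STOC*, 2025.

Lu, S. L. and Yau, H.-T. Spectral gap and logarithmic Sobolev inequality for Kawasaki and Glauber dynamics. *Communications in Mathematical Physics*, 1993.

Mossel, E. and Xu, J. Local algorithms for block models with side information. *ITCS*, 2016.

Santha, M. and Vazirani, U. V. Generating quasi-random sequences from semi-random sources. *Journal of Computer and System Sciences*, 1986.

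Sinclair, A. Improved bounds for mixing rates of Markov chains and multicommodity flow. *Combinatorics, Probability and Computing*, 1992.

van den Berg, J. A uniqueness condition for Gibbs measures, with application to the 2-dimensional Ising antiferromagnet. *Communications in Mathematical Physics*, 1993.

Weitz, D. Counting independent sets up to the tree threshold. *STOC*, 2006.

Yu, Q. and Polyanskiy, Y. Ising model on locally tree-like graphs: Uniqueness of solutions to cavity equations. *IEEE Transactions on Information Theory*, 2024.
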